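# Sublinear-Time Submodular Maximization for Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic submodular maximization asks for a small ground set, learned from samples, on which a new random utility function can be maximized quickly. The known covering-number bound on its size can equal the number $n$ of items when the features are high-dimensional. We give a guarantee that does not depend on the dimension. It holds for every distribution of monotone submodular functions that has an XOS representation whose coefficients are jointly log-concave with nonnegative means. This includes mixtures with log-concave weights and facility location with log-concave latent factors.

Under a cardinality constraint $k$, and for any $\rho\in(0,1)$, we learn $O_\epsilon(k(n/k)^\rho)$ items and use as many queries to obtain a $\rho(1-1/e)-\epsilon$ fraction of the expected optimum over the *full* ground set. Matroids of rank $k$ admit the same ratio with a factor $\mathrm{poly}(k)\log n$ more queries. For large constant $k$, the ratio is optimal among all algorithms that make polynomially many training queries and $n^\rho$ test queries.

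## 1. Introduction

A recommender system solves one submodular maximization problem per user, always over the same large catalog. Stan et al. (2017) proposed to shrink the catalog once, using sample users, and to serve later users in sublinear time. This plan needs two things: a small set that is good compared with the full catalog must exist, and it must be possible to find it. Their algorithm ReplacementGreedy addresses the second requirement. For the first, they give a bound in terms of a covering number of the items. That number can grow exponentially with the feature dimension, and for independent ratings it is $n$.

We show that log-concavity of the user distribution, as defined in Section 2, is enough for both requirements. In particular, under a cardinality constraint $k$, the ratio $1-1/e-\epsilon$ is attainable in expectation with
$$O_\epsilon\big(k\,(n/k)^{1-\epsilon}\big)$$
queries per user. No metric, independence or low-rank assumption is needed. Our algorithm, MenuGreedy, sees only value oracles.

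We also determine the tradeoff between time and value. For large constant $k$ and polynomial training effort, the best ratio attainable with $n^\rho$ test queries is $\rho(1-1/e)$, up to an arbitrarily small error. The lower bound allows adaptive exploration of the whole catalog, so a fixed reduced ground set is already optimal in this model. The guarantees are asymptotic: the constant in $O_\epsilon$ is $(1/\epsilon)^{O(1/\epsilon)}$.

**Related work** Without prior information, no constant ratio is possible with $o(n)$ queries for constant $k$ (Li et al., 2022). Algorithms for two-stage submodular maximization (Balkanski et al., 2016; Stan et al., 2017; Mitrovic et al., 2018; Nikolaou et al., 2025) compete with the best reduced set of a given size, which may itself be poor. Soma & Yoshida (2017) serve all mixtures of $d$ functions, with a bound on the number of stored solutions that is exponential in $d$. Kuhnle (2026) prunes the ground set of one given function. Dughmi et al. (2023) treat a fixed objective with independently active items. De et al. (2024) and Nadimpalli (2026) sparsify suprema of Gaussian processes by adding shifts to the retained variables. We cannot do this, since a user receives only the value of the chosen items.

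Our main tool is the diffusion associated with a moment measure (Cordero-Erausquin & Klartag, 2015). Its curvature bound is due to Kolesnikov (2014), and its linear eigenfunctions are described by Klartag (2014). Hypercontractivity has been used before to obtain exponents in nearest neighbor search (Motwani et al., 2007). MenuGreedy learns one greedy step at a time, as do Streeter & Golovin (2008). Its matroid version combines the exchanges of ReplacementGreedy with the phases of continuous greedy (Calinescu et al., 2011; Badanidiyuru & Vondrák, 2014). The lower bounds use hidden sets in the manner of Nemhauser & Wolsey (1978).

## 2. Problem Setup

Let $\Omega$ contain $n\ge2$ items, and let $\mathcal I$ be the independent sets of a matroid of rank $k\geq 1$. Let $\mathbb D$ be an unknown distribution over monotone submodular functions on $\Omega$ with $f(\emptyset)=0$. We write $f(v\mid A)=f(A+v)-f(A)$ and
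$$h(f)=\max_{T\in\mathcal I}f(T),\qquad G(S)=\mathbb E_{f\sim\mathbb D}\max_{T\in\mathcal I,\,T\subseteq S}f(T),\qquad G=G(\Omega).$$
An algorithm first has value oracles for independent training functions from $\mathbb D$. It then receives an oracle for a fresh $f\sim\mathbb D$ and outputs $T\in\mathcal I$. Its ratio is $\mathbb Ef(T)/G$, where the expectation is over all of the randomness.

A random vector is *log-concave* if it has a density $e^{-V}$ on some affine subspace, with $V$ convex and possibly infinite. Affine maps preserve this property. Every monotone submodular function with $f(\emptyset)=0$ is XOS, that is, a maximum of additive functions. Our assumption concerns the coefficients.

**Definition 1.** *The distribution $\mathbb D$ is log-concave if there is a finite log-concave array $W=(W_{a,v})$, with $\mathbb EW_{a,v}\ge0$ for all $a,v$, such that*
$$f_W(T)=\max_a\sum_{v\in T}(W_{a,v})_+\tag{1}$$
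*has law $\mathbb D$.*

The array may be arbitrarily large, and the algorithm never sees it.

**Special cases.**

(i) *Mixtures.* Let $f=\sum_j\xi_jg_j$, where the $g_j$ are fixed monotone submodular functions vanishing on $\emptyset$ and $\xi\ge0$ is log-concave. More generally, suppose that the submodular function $f$ is a maximum of finitely many monotone submodular *pieces*, which vanish on $\emptyset$ and whose values are affine in one log-concave vector. Let $a$ range over pairs of a piece and an ordering of $\Omega$. Let $W_{a,v}\ge0$ be the marginal value of $v$ over its predecessors. The sum over $T$ is at most the value of the piece, with equality when $T$ comes first. Hence (1) holds.

(ii) *Facility location.* Let $f(T)=\sum_j\max_{v\in T}(X_{j,v})_+$, where the ratings $X$ are jointly log-concave with nonnegative means. For example, $X_{j,v}=\langle\xi,z_{j,v}\rangle$ for arbitrary features $z_{j,v}$ and a centered log-concave user vector $\xi$. Let $a$ range over partial maps from the indices $j$ to $\Omega$, and take $W_{a,v}=\sum_{j:a(j)=v}X_{j,v}$.

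The first case is the subroutine of structured prediction and linear submodular bandits that Stan et al. hoped to accelerate. The second contains their movie objective with fixed genre weights and log-concave ratings.

## 3. Compression for Log-Concave Distributions

Our structural result gives each user a good random solution. The marginals of all these solutions lie below one fixed vector of small total mass.

**Theorem 1.** *Let $\mathbb D$ be log-concave, let $\rho,\epsilon\in(0,1)$, and put $K=(64/\epsilon)^{2/\epsilon}$. There are numbers $\tau_v\ge0$ and a random set $O\in\mathcal I$, jointly distributed with $f\sim\mathbb D$, such that*
$$\sum_v\tau_v\le Kk(n/k)^\rho,\qquad \Pr(v\in O\mid f)\le\tau_v\ \text{ a.s.},\qquad \mathbb Ef(O)\ge(\rho-\epsilon)G.$$
*Moreover, $(\mathbb E\,h(f)^q)^{1/q}\le8qG$ for all $q\ge2$.*

Thus $\tau$ is a fractional reduced ground set, as in the relaxation of Balkanski et al. (2016).

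**Bad Example.** The condition on the means cannot be dropped. Take $k=1$, a single index $a$, and $W_v=\xi_v-\ln n$ with independent standard exponentials $\xi_v$. Then $G(S)\le|S|/n$, whereas $G\ge\sum_{i\le n}1/i-\ln n\ge1/2$.

**Integral sets must lose a constant.** As $\rho\to1$, Theorem 1 retains nearly all of the value. An actual subset of $\Omega$ cannot do so, even with unlimited computation.

**Theorem 2.** *For all $\rho,\epsilon\in(0,1)$ there is a cardinality constraint $k$ such that, for all large $n$, some log-concave $\mathbb D$ satisfies $G(S)\le(3/4+\epsilon)G$ whenever $|S|\le n^\rho$.*

Theorem 1 is proved in Section 5, and Theorem 2 in the appendix.

## 4. Algorithm

MenuGreedy learns *menus* $M_1,\dots,M_R$, each with at most
$$L=\lceil K(n/k)^\rho\ln(1/\epsilon)\rceil$$
items. A user has a state $\sigma$, initially empty, and a potential $\Psi$. Let $\nabla(v,\sigma)\ge0$ be the largest increase of $\Psi$ obtained by making a move that inserts $v$ or by doing nothing. In round $t$ the user takes the best such option with $v\in M_t$. Ties are broken by a fixed rule.

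**Cardinality constraints.** There are $R=k$ rounds. The state is a set, a move adds an item, and $\Psi=f$. The final state is the output.

**Matroid constraints.** There are $J=\lceil1/\epsilon\rceil$ phases of $s=\lceil2k\ln(1/\epsilon)\rceil$ rounds each, so $R=Js$. The state is a tuple $(B_1,\dots,B_J)$ of independent sets. In phase $j$, a move adds an item to $B_j$ or exchanges it for a member of $B_j$, preserving independence. Define
$$\Phi(\sigma)=\mathbb E\,f(Z_1\cup\dots\cup Z_J),$$
where $Z_j$ keeps each member of $B_j$ independently with probability $1/J$. The potential $\Psi(\sigma)$ is an average of $N=\Theta(R^2J^3k\log n/\epsilon^2)$ samples of this quantity, drawn on first use and then stored. The output is obtained by swap rounding of $\frac1J\sum_j\mathbf 1_{B_j}$.

**Algorithm 1** MenuGreedy

> Draw $f_1,\dots,f_m\sim\mathbb D$ and set all states $\sigma_i$ to empty
> **for** $t=1,\dots,R$ **do**
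> &emsp; Let $H(M)=\frac1m\sum_i\max_{v\in M}\nabla_i(v,\sigma_i)$, with $H(\emptyset)=0$
> &emsp; $M_t\leftarrow\emptyset$
> &emsp; **repeat** $L$ **times:** add to $M_t$ an item $v\in\Omega$ maximizing $H(M_t+v)$
> &emsp; Update each $\sigma_i$ by its best option from $M_t$
> **end for**
> Return $M_1,\dots,M_R$ and $S=\bigcup_tM_t$

**Why does MenuGreedy work?** Perturb a user and take the optimum of the perturbed user. With suitable noise, this solution keeps a $\rho$ fraction of the value. The noise also spreads the solution out, so that a menu of about $(n/k)^\rho$ items can stand in for a random member of it. The analysis of a greedy step uses only the average gain of such a member. Consequently the factor $1-1/e$ is lost only once, for training and testing together.

**Theorem 3.** *Let $\mathbb D$ be log-concave, $\rho\in(0,1)$ and $\epsilon\in(0,1/4)$. Put*
$$\ell=RL\le(1/\epsilon)^{O(1/\epsilon)}\,k(n/k)^\rho.$$
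*With $m=O(\ell\log n/\epsilon^2)$ training functions, MenuGreedy returns a set $S$ of at most $\ell$ items. On a fresh $f\sim\mathbb D$, its menus produce an independent set $T\subseteq S$ with*
$$\mathbb Ef(T)\ge\Big(\rho\big(1-\tfrac1e\big)-5\epsilon\Big)\,G(\Omega).$$
*Training takes polynomial time for fixed $\epsilon$. Testing takes at most $\ell$ value queries and $O(\ell)$ further steps under a cardinality constraint. Under a matroid constraint it takes $\ell\cdot\mathrm{poly}(k/\epsilon)\log n$ oracle calls and steps.*

The statement in the introduction follows by taking $\rho=1-\epsilon$ and accuracy $\epsilon/(5e)$. The next theorem, proved in the appendix, shows that the ratio is optimal for every $\rho$.

**Theorem 4.** *For all $\rho,\epsilon\in(0,1)$ and $c\ge1$ there is a cardinality constraint $k$ such that the following holds for all large $n$. Consider a randomized algorithm that makes at most $n^c$ value queries in total. Suppose that its queries to the test function either number at most $n^\rho$ or together involve at most $n^\rho$ items. Then its ratio on some log-concave $\mathbb D$ is at most $\rho(1-1/e)+\epsilon$.*

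## 5. Analysis

Call a log-concave measure *regular* if it has density $e^{-V}$ on a whole affine subspace of positive dimension, where $V$ is smooth and $cI\preceq\nabla^2V\preceq CI$ for some $c,C>0$. The following lemma supplies the noise. It is derived from known results in the appendix. Its conclusions do not involve $c$, $C$ or the dimension.

**Lemma 1.** *A regular measure $\mu$ with mean $\bar w$ has a reversible Markov semigroup $(P_t)$ with the following properties.*

*(a) The mean of $P_t(w,\cdot)$ is $e^{-t}w+(1-e^{-t})\bar w$.*

*(b) $\|P_t\varphi\|_{L^q(\mu)}\le\|\varphi\|_{L^p(\mu)}$ whenever $p>1$ and $q-1=e^t(p-1)$.*

*(c) For $\varphi\ge0$ and $s>0$, pointwise, $\big(P_s(P_{\ln2}\varphi)^3\big)^{1/3}\le\big(P_{s+\ln2}\,\varphi^2\big)^{1/2}$.*

*Proof of Theorem 1.* Assume first that the law $\mu$ of $W$ is regular. This part does not use submodularity. Define $f_w$ by (1) for every $w$, and write $h(w)=h(f_w)$. Choose measurably an index $a(w)$ and a set $T(w)\in\mathcal I$ attaining $h(w)$. Put
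$$\varphi_v^w(w')=\mathbf 1[v\in T(w)]\,(w'_{a(w),v})_+ .$$
Then $\sum_v\varphi_v^w\le h$, with equality at $w$. By (a), Jensen's inequality and $\bar w\ge0$,
$$P_t\varphi_v^w\ge e^{-t}\varphi_v^w,\qquad\text{and hence}\qquad P_th\ge e^{-t}h.\tag{2}$$

*Step 1: moments of the optimum.* By (2) and (b) with $p=2$, we have $\|h\|_q\le(q-1)\|h\|_2$ for $q\ge2$. Hölder's inequality gives
$$\|h\|_2\le\|h\|_1^{1/4}\|h\|_3^{3/4}\le G^{1/4}(2\|h\|_2)^{3/4}.$$
So $\|h\|_2\le8G$, which proves the moment bound.

*Step 2: moments of individual contributions.* For $s>0$ define
$$n_q^{v,w}(s)=\big(P_s(\varphi_v^w)^q(w)\big)^{1/q},\qquad N_q(s)=\sum_v\int n_q^{v,w}(s)\,d\mu(w).$$
We have $N_1(s)\le\int P_sh\,d\mu=G$. By Jensen's inequality, $N_3(s)\le\sum_{a,v}\|W_{a,v}\|_3<\infty$, uniformly in $s$. Fix $v,w$ and put $s'=s+\ln2$. Applying (2) and (c), then Hölder's inequality, and then the AM–GM inequality,
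$$n_3(s)\le2n_2(s')\le2\,n_1(s')^{1/4}n_3(s')^{3/4}\le4n_1(s')+\tfrac34n_3(s').$$
Sum over $v$, integrate over $w$, and take the supremum over $s$. This yields
$$\sup_{s>0}N_3(s)\le16G.\tag{3}$$

*Step 3: the random solution.* If $\rho\le\epsilon$, take $O=\emptyset$. Otherwise put $\alpha=\rho-\epsilon/4$ and $t=\ln(1/\alpha)$. Given $W$, draw $Y\sim P_t(W,\cdot)$. By reversibility, $Y\sim\mu$, and the law of $W$ given $Y$ is $P_t(Y,\cdot)$. Set
$$p_v=\Pr(v\in T(Y)),\qquad\tau_v=Kp_v^{1-\rho}.$$
Since $\sum_vp_v\le k$, concavity gives $\sum_v\tau_v\le Kk(n/k)^\rho$.

Let $c_v(y)=n_3^{v,y}(t)$. For $z>0$ let $E_{v,z}=\{y:c_v(y)\ge z\}$ and $\pi_{v,z}=P_t\mathbf 1_{E_{v,z}}$. An item with $c_v(Y)>0$ is *kept* if $\pi_{v,c_v(Y)}(W)\le\tau_v$, and is *dropped* otherwise. Let $O\subseteq T(Y)$ be the set of kept items.

For fixed $w$, the function $z\mapsto\pi_{v,z}(w)$ is the tail function of $c_v(Y)$ given $W=w$. The values $z$ where it is at most $\tau_v$ form a ray, and this ray has conditional probability at most $\tau_v$. Hence $\Pr(v\in O\mid W=w)\le\tau_v$.

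*Step 4: the dropped value.* Fix $v$ with $p_v>0$ and fix $z>0$. Abbreviate $E=E_{v,z}$ and $\pi=\pi_{v,z}$. If $Y\in E$ and $v$ is dropped, then $\pi(W)>\tau_v$. Therefore, by (b),
$$\Pr(Y\in E,\ v\text{ dropped})\le\int\pi\,\mathbf 1[\pi>\tau_v]\,d\mu\le\tau_v^{-\epsilon}\int\pi^{1+\epsilon}d\mu\le\tau_v^{-\epsilon}\mu(E)^{\frac{1+\epsilon}{1+\alpha\epsilon}}.$$
The last exponent is $1+\epsilon\beta$, where
$$\beta=\frac{1-\alpha}{1+\alpha\epsilon}\ge1-\alpha-\frac\epsilon4=1-\rho.$$
As $\mu(E)\le p_v$, the probability is at most $K^{-\epsilon}\mu(E)=(\epsilon/64)^2\mu(E)$. Integrating over $z$ gives
$$\mathbb E[c_v(Y);\,v\text{ dropped}]\le(\epsilon/64)^2\,\mathbb Ec_v(Y).$$

Let $U_v=\varphi_v^Y(W)$, so that $\mathbb E[U_v^2\mid Y]\le c_v(Y)^2$. By Cauchy–Schwarz,
$$\mathbb E[U_v;\,v\text{ dropped}]\le\mathbb E\Big[\frac{U_v^2}{c_v(Y)};\,c_v(Y)>0\Big]^{1/2}\mathbb E[c_v(Y);\,v\text{ dropped}]^{1/2}\le\frac\epsilon{64}\mathbb Ec_v(Y).$$
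By (3), these losses sum to at most $\epsilon G/4$. By (2), $\sum_v\mathbb EU_v\ge\alpha G$. Also $U_v=0$ almost surely on the event $c_v(Y)=0$. Since $f_W(O)\ge\sum_{v\in O}U_v$, we obtain $\mathbb Ef_W(O)\ge(\rho-\epsilon/2)G$.

*Step 5: general measures.* The theorem is immediate if $\mu$ is a point mass or $G=0$. Otherwise work in the affine hull of its support. Convolve $\mu$ with a Gaussian of covariance $\delta I$, multiply the density by $e^{-\delta|w|^2}$, normalize, and translate to restore the mean. The resulting measures $\mu_\delta$ are regular. As $\delta\to0$, they converge to $\mu$ in total variation and have bounded second moments. Since $h$ grows at most linearly, Cauchy–Schwarz gives $\int h\,d|\mu_\delta-\mu|\to0$.

Now use for $\mu$ the vector $\tau$ and the conditional law of $O$ given $W$ that were built for $\mu_\delta$. Because $0\le\mathbb E[f_w(O)\mid W=w]\le h(w)$, this costs at most $\epsilon G/2$ for small $\delta$. The marginal bounds remain valid when we condition on $f_W$ in place of $W$. The moment bound passes to the limit by truncating $h$. □

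*Proof of Theorem 3.* Take $\tau$ and $O$ from Theorem 1, and increase $\tau$ so that its sum is $L_0=Kk(n/k)^\rho$. Write
$$y_{i,v}=\Pr(v\in O\mid f=f_i),\qquad \bar b=\frac1m\sum_i\mathbb E[f(O)\mid f=f_i].$$
Then $y_{i,v}\le\tau_v$, $\sum_vy_{i,v}\le k$, and $\mathbb E\bar b\ge(\rho-\epsilon)G$.

*One round.* Abbreviate $\nabla_i(v)=\nabla_i(v,\sigma_i)$ and put $\Gamma=\frac1{km}\sum_{i,v}y_{i,v}\nabla_i(v)$. For a partial menu $M$, let $g_i\ge0$ be the best gain it offers to user $i$. The best next item increases $H$ by at least
$$\sum_v\frac{\tau_v}{L_0}\cdot\frac1m\sum_i(\nabla_i(v)-g_i)_+\ge\frac1{L_0m}\sum_{i,v}y_{i,v}(\nabla_i(v)-g_i)\ge\frac k{L_0}\big(\Gamma-H(M)\big).$$
Since $(1-k/L_0)^L\le\epsilon$, the completed menu satisfies
$$H(M_t)\ge(1-\epsilon)\Gamma.\tag{4}$$

*Cardinality constraints.* Let $u_t$ be the average training value after round $t$. Submodularity and monotonicity give $\sum_{v\in O}f(v\mid A)\ge f(O)-f(A)$. So (4) yields $u_t-u_{t-1}\ge(1-\epsilon)(\bar b-u_{t-1})/k$, and
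$$u_k\ge(1-e^{-(1-\epsilon)})\bar b\ge(1-1/e-\epsilon)\bar b.$$

*Matroid constraints.* Fix a user and a phase $j$, and write $B=B_j$. Let $\phi(B)$ be the increase of $\Phi$ since the phase began. As a function of $B$, it is monotone and submodular, with $\phi(\emptyset)=0$. Let $\nabla^\circ$ denote gains measured with $\Phi$ instead of $\Psi$.

For any independent $O$, each $v\in O\setminus B$ can either be added to $B$ or be exchanged for an element of $B\setminus O$, with no element of $B\setminus O$ used twice. This follows by extending both sets to bases and applying Schrijver (2003, Corollary 39.12a). As in the analysis of ReplacementGreedy, submodularity then gives
$$\sum_{v\in O}\nabla^\circ(v)\ge\sum_{v\in O}\phi(v\mid B-v)-\sum_{v\in B}\phi(v\mid B-v).$$
The last sum is at most $\phi(B)$. Each term of the first sum on the right is at least $\frac1J\mathbb Ef(v\mid Z_1\cup\dots\cup Z_J)$. Hence
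$$\sum_{v\in O}\nabla^\circ(v)\ge\frac{f(O)-\Phi(\sigma)}J-\phi(B).\tag{5}$$

Let $\Delta$ be the training average of $\max_\sigma|\Psi_i(\sigma)-\Phi_i(\sigma)|$. There are at most $(n+1)^{kJ}$ states, and every sample lies in $[0,Jh(f_i)]$. Hoeffding's maximal inequality and the choice of $N$ give $\mathbb E\Delta\le\epsilon G/(4R)$.

Let $D$ be $\bar b$ minus the average of $\Phi_i$ at the start of the phase, and let $u$ be the current average of $\phi_i$. By (4) and (5), one round increases $u$ by at least
$$\lambda\Big(\frac D{J+1}-u\Big)-4\Delta,\qquad\lambda=\frac{(1-\epsilon)(1+1/J)}k\in\Big[\frac1{2k},1\Big].$$
So the phase ends with $u\ge\kappa D-4s\Delta$, where
$$\kappa=\frac{1-(1-\lambda)^s}{J+1}\ge\frac{1-\epsilon}{J+1}.$$
Each phase thus replaces $D$ by at most $(1-\kappa)D+4s\Delta$. Since $\kappa J\ge1-2\epsilon$, the final average of $\Phi_i$ is at least
$$(1-1/e-2\epsilon)\bar b-4R\Delta.$$

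Swap rounding turns a convex combination of independent sets into a random independent subset of their union. Its expected value is at least the multilinear extension at that combination (Chekuri et al., 2010). By monotonicity, this is at least $\Phi(\sigma)$. In particular, $\Phi(\sigma)\le h(f)$.

*Generalization.* Define the *score* of a user to be the final value of $f$ in the cardinality case and of $\Phi$ in the matroid case. In both cases the expected average training score is at least $(\rho(1-1/e)-4\epsilon)G$.

Regard the whole table $\Psi$ as part of the user. For each of the at most $n^\ell$ fixed sequences of menus, the scores of the users are then i.i.d. and lie in $[0,h(f)]$. By the moment bound in Theorem 1, they have subexponential norm $O(G)$. By Bernstein's inequality and a union bound, the expected largest difference between training average and true mean is
$$O(G)\Big(\sqrt{\ell\log n/m}+\ell\log n/m\Big)\le\epsilon G.$$
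This proves the ratio. Finally, each menu entry costs one query under a cardinality constraint, and at most $k+1$ evaluations of $\Psi$ under a matroid constraint. Rounding takes $\mathrm{poly}(kJ)$ steps. The running times follow. □

## 6. Conclusions

For log-concave distributions in the sense of Definition 1, learning a reduced ground set gives sublinear-time submodular maximization in any dimension. For large constant $k$ and polynomial training effort, $n^\rho$ test queries buy the ratio $\rho(1-1/e)$ and no more, up to an arbitrarily small error. Two questions remain open: the best dependence on $\epsilon$, and the exact tradeoff when computation is unlimited.

## A. Omitted Proofs

*Proof of Lemma 1.* We may assume that $\mu$ is centered on $\mathbb R^d$. We first construct its moment map with two-sided Hessian bounds, so that the associated manifold is complete. Klartag (2014) obtains an upper bound of this kind by Caffarelli's method.

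We use the contraction theorem of Caffarelli (2000): if $\nabla^2U\preceq aI$ and $\nabla^2U'\succeq bI$ with $a,b>0$, then the Brenier map from the probability density $e^{-U}$ to $e^{-U'}$ is $\sqrt{a/b}$-Lipschitz.

Let $\mathcal C$ be the set of $C^1$ functions $\psi$ with $\psi(0)=0$, $\nabla\psi(0)=0$ and $C^{-1}I\preceq\nabla^2\psi\preceq c^{-1}I$ in the sense of distributions. It is convex and compact in $C^1_{\rm loc}$. For $\psi\in\mathcal C$, let $\nabla\chi$ be the Brenier map from $\nu\propto e^{-\psi}$ to $\mu$. The contraction theorem, applied to this map and to its inverse, shows that $\chi$ obeys the same two Hessian bounds.

Let $x_0$ minimize $\chi$. Then $\psi\mapsto\chi(\cdot+x_0)-\chi(x_0)$ maps $\mathcal C$ to itself. This map is continuous. Indeed, along a convergent sequence the Brenier maps are uniformly bi-Lipschitz and locally bounded, and uniqueness of the Brenier map identifies every subsequential limit. The Schauder–Tychonoff theorem therefore gives a fixed point $\psi$. For it, $\int\nabla\psi(x-x_0)\,d\nu=0$ because $\mu$ is centered, and $\int\nabla\psi\,d\nu=0$ by integration by parts. Thus
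$$0=\int\langle\nabla\psi(x)-\nabla\psi(x-x_0),x_0\rangle\,d\nu\ge|x_0|^2/C.$$
So $x_0=0$, the map $\nabla\psi$ pushes $\nu$ to $\mu$, and
$$\ln\det\nabla^2\psi=V(\nabla\psi)-\psi+\text{const}.\tag{6}$$
The right side is locally Lipschitz and $\psi$ is strictly convex. Hence $\psi$ is locally $C^{2,\alpha}$ (Caffarelli, 1990), and it is smooth by elliptic bootstrapping.

The weighted manifold $(\mathbb R^d,\nabla^2\psi,\nu)$ is complete. Write subscripts for derivatives and $(\psi^{ij})$ for the inverse Hessian, and sum over repeated indices. The Laplacian of the manifold is
$$\mathcal Lu=\psi^{ij}u_{ij}-V_i(\nabla\psi)u_i$$
(Klartag, 2014, Lemma 4.3). By the local computation of Kolesnikov (2014, Theorem 4.3), its Bakry–Émery tensor is
$$\tfrac14\psi^{ab}\psi^{cd}\psi_{iac}\psi_{jbd}+\tfrac12\psi_{ia}V_{ab}(\nabla\psi)\psi_{bj}+\tfrac12\psi_{ij}.$$
This is at least half the metric, so the condition $CD(\frac12,\infty)$ holds. By completeness and this bound, $\mathcal L$ is essentially self-adjoint and generates a reversible Markov semigroup (Bakry et al., 2014, Chapter 3). Let $(P_t)$ be its image under the diffeomorphism $\nabla\psi$.

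Differentiating (6) gives $\mathcal L\psi_i=-\psi_i$. As $\psi_i\in L^2(\nu)$, essential self-adjointness makes it an eigenfunction of the generator. This proves (a).

Under $CD(\frac12,\infty)$, Bakry et al. (2012, Theorem 3.1 and Remark 3.3) prove (b), as well as
$$\big(P_s(P_u\varphi)^q\big)^{1/q}\le(P_{s+u}\varphi^p)^{1/p}\qquad\text{when } p>1,\quad\frac{q-1}{p-1}=\frac{e^{s+u}-1}{e^s-1}.$$
Both extend to unbounded $\varphi\ge0$ by monotone convergence. For $p=2$ and $u=\ln2$ we have $q\ge3$, which gives (c). □

Both lower bounds use independent standard exponentials $\xi_1,\dots,\xi_N$, each conditioned to be at most $\Lambda=\ln N$. Their joint law is log-concave. We have $\Pr(\xi_j>\Lambda-z)\ge z/N$ for $0\le z\le\Lambda$, and each $\xi_j$ is dominated by a standard exponential. Therefore
$$\mathbb E\max_{j\le N}\xi_j\ge\Lambda-1,\qquad\mathbb E\max_{j\le Q}\xi_j\le1+\ln Q\quad(1\le Q\le N).\tag{7}$$

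*Proof of Theorem 2.* Choose integers $c\geq1$, $r>2c/(1-\rho)$ and $k>r+2$. Draw $N=n^c$ independent uniform $k$-sets $O_j$. With probability $1-o(1)$, all their pairwise intersections have size at most $r$.

For a fixed $S$ with $|S|\le n^\rho$, we have $\Pr(|S\cap O_j|>r)\le n^{-2c}$ for large $n$. The probability that this happens for $n$ or more indices is at most $n^{-cn}$. By a union bound over $S$, we can fix a family with small pairwise intersections for which every such $S$ has fewer than $n$ of these indices.

Put $D_j(T)=2|T\cap O_j|-|T|$ and
$$f(T)=\Lambda\Big(1-\Big(1-\frac{|T|}{2k}\Big)_+^2\Big)+\sum_j\xi_j\Big(\frac{(D_j(T)-r-2)_+}{2k}\Big)^2.$$
Consider the second difference of $f$ at $T$ with respect to two new items. Term $j$ contributes only if $D_j(T)>r$. This holds for at most one $j$, because $D_i+D_j\le2r$ for $i\ne j$. It also forces $|T|\le2k-2$. In that case term $j$ contributes at most $2\Lambda/(2k)^2$, and the first term contributes exactly $-2\Lambda/(2k)^2$. The contribution of the first term is never positive, so $f$ is submodular.

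Since $f$ is constant on sets of size at least $2k$, submodularity implies that it is monotone. It vanishes on $\emptyset$ and is affine in $\xi$, so its law is log-concave by special case (i). By (7),
$$G\ge\frac{3\Lambda}4+\frac{\Lambda-1}4\Big(1-\frac{r+2}k\Big)^2,\qquad G(S)\le\frac{3\Lambda}4+\frac{1+\ln n}4.$$
As $\Lambda=c\ln n$, the claim follows by taking $c$, then $k$, and then $n$ large. □

*Proof of Theorem 4.* Fix a small $\gamma>0$, and put $r=\lceil c/\gamma\rceil$ and $k=\lceil r/\gamma\rceil$. Form $N=\lfloor n/\lceil n^\gamma\rceil\rfloor$ disjoint blocks of $\lceil n^\gamma\rceil$ items. Then $\Lambda=(1-\gamma)\ln n-O(1)$. Let $X_v=\xi_j$ for $v$ in block $j$, and $X_v=0$ for leftover items. In block $j$ choose a uniform $k$-set $O_j$. These sets are part of $\mathbb D$, whereas $\xi$ is drawn anew for each user.

*The functions.* Let $\omega(i)=(1-1/k)^i$ for $i\le r$, and $\omega(i)=(1-1/k)^r(1-(i-r)/k)_+$ for $i\ge r$. This sequence is nonnegative, nonincreasing and convex, and $\omega(k)\le\gamma$. Define
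$$g(T)=1-(1-1/k)^{|T\setminus\bigcup_jO_j|}\prod_j\omega(|T\cap O_j|),\qquad I(T)=\int_0^\Lambda g(\{v\in T:X_v>z\})\,dz,$$
$$f(T)=\Lambda-\Big(1-\frac{\gamma|T|}k\Big)_+\big(\Lambda-I(T)\big).$$
Nonnegative nonincreasing supermodular functions are closed under products. Hence $g$, $I$ and $f$ are monotone and submodular. They all vanish on $\emptyset$.

Moreover, $I$ is the maximum, over orderings of $\Omega$, of the additive functions
$$T\mapsto\sum_{v\in T}X_v\,g(v\mid\text{predecessors of }v).$$
The maximum is attained by listing $T$ first, in decreasing order of $X_v$. These functions take values in $[0,\Lambda]$. Substituting them for $I$ writes $f$ as a maximum of monotone submodular pieces that are affine in $\xi$. So $\mathbb D$ is log-concave by special case (i). Since $f(O_j)\ge I(O_j)\ge(1-\gamma)\xi_j$, we have $G\ge(1-\gamma)(\Lambda-1)$.

*The sets $O_j$ stay hidden.* Define $f^0$ in the same way from $g^0(T)=1-(1-1/k)^{|T|}$. Then $f(T)=f^0(T)$ unless $|T|<k/\gamma$ and $|T\cap O_j|>r$ for some $j$. For a fixed $T$, this exception has probability $O(n^{-\gamma(r+1)})=O(n^{-c-\gamma})$.

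Run the algorithm with $f^0$ in place of $f$ for all users, with the same weights and coins. The at most $n^c+1$ sets that it queries or outputs are independent of the $O_j$. So with probability $1-o(1)$, the two runs coincide and their outputs have equal value. The expected values of the outputs therefore differ by $o(\Lambda)$.

*The value on $f^0$.* A query of size at least $k/\gamma$ returns $\Lambda$ and reveals nothing. The other test queries and the output touch at most $Q=(k/\gamma)n^\rho+k$ blocks, and their values depend only on the weights of those blocks. Reveal each test weight when its block is first touched. The revealed weights are i.i.d., so by (7) their maximum has expectation at most $\rho\ln n+O(1)$. For $|T|\le k$,
$$f^0(T)\le\gamma\Lambda+\big(1-(1-1/k)^k\big)\max_{v\in T}X_v\le\gamma\Lambda+(1-1/e+\gamma)\max_{v\in T}X_v.$$
By averaging, for some fixed choice of the $O_j$ the ratio is at most
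$$\frac\gamma{1-\gamma}+\frac{\rho\,(1-1/e+\gamma)}{(1-\gamma)^2}+o(1).$$
This is below $\rho(1-1/e)+\epsilon$ for small $\gamma$ and large $n$. □
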